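# Delayed Postdictive Completeness and Consistency over Arbitrary Countdown Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner of computable functions is *postdictively complete* if its conjectures reproduce the data seen, and *postdictively consistent* if they never explicitly contradict these data. Case and Kötzing allowed both requirements to be delayed by countdowns along the paths of a graph. For computable graphs they characterized relative learning power by a single reducibility.

This paper treats arbitrary graphs. For the four criteria that require postdiction only on the functions to be learned, we characterize every inclusion, with no effectivity assumption on either graph. The single reducibility splits into four. For learners that must be postdictively complete on all inputs, we extend the characterization to computably enumerable graphs by using partial reductions. We also determine exactly the graphs for which the old and the extended characterizations hold. Finally, there is a dichotomy: for each graph, the three consistency criteria either form a strict hierarchy below unrestricted learning or all coincide with it. Kleene's $\mathcal O$ is of the second kind.

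## 1 Introduction

In *explanatory learning* (**Ex**), an algorithm reads $g(0),g(1),\ldots$ and conjectures programs. It succeeds if its conjectures stabilize on a program for $g$ [JORS99]. Learning power is lost if every conjecture must be postdictively complete, or even just postdictively consistent [Bār74, BB75, Wie78, Ful88].

Akama and Zeugmann [AZ08] exempted the last $\delta$ data from postdiction and obtained a strict hierarchy in $\delta$. Case and Kötzing [CK08], drawing on generalized mind change counters [FS93, SSV04], replaced $\delta$ by a *countdown graph*, that is, a graph with no computable infinite path. The learner starts a walk in the graph for each datum. The datum is exempt for as long as its walk follows the edges.

Each graph $G$ gives six criteria. Completeness is written $\mathbf{Pcp}_G$ and consistency $\mathbf{Pcs}_G$. The prefix $\mathcal R$ requires a total learner, and the prefix $\mathcal T$ requires the postdiction condition on all inputs. We omit the suffix **Ex** from these names. The main result of [CK08], Theorem 4.14, states that, for *computable* $G$ and arbitrary $G'$,
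$$\mathcal T\mathbf{Pcp}_G\subseteq\mathcal T\mathbf{Pcp}_{G'}\iff G\le_{CD}G'. \tag{1}$$
Here $G\le_{CD}G'$ means that a total algorithm translates $G$-paths into $G'$-paths step by step. Their Corollary 4.16 gives the same equivalence for the criteria without $\mathcal T$, provided *both* graphs are computable. Their Theorem 4.3 compares different criteria. To our knowledge these are the strongest comparisons available. The computability assumptions exclude natural examples, including Kleene's system $\mathcal O$ of ordinal notations.

Section 2 fixes notation. Section 3 proves our main result, Theorem 3.3. It gives a necessary and sufficient condition for each of thirty inclusions. The graph on the right is always an arbitrary countdown graph, and in twenty-four cases the graph on the left is arbitrary too. The other six cases, which extend (1), cover all computably enumerable (ce) graphs on the left.

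The general answer differs from the computable one. Completeness and consistency are governed by incomparable reducibilities, and some ce graphs make consistency no restriction at all. The latter fact contradicts [CK08, Theorem 4.7] as stated. Corollary 3.10 gives the exact range of validity of that theorem.

Section 4 determines how far (1) can be extended. By Theorem 4.2, a graph $G$ satisfies (1) for all $G'$ if and only if it is $\le_{CD}$-equivalent to a computable graph. The corresponding statement holds for our extension by partial reductions. We do not characterize inclusions with a $\mathcal T$-criterion and an unrestricted graph on the left. Proposition 4.3 shows that no condition of the kind used in Theorem 3.3 can do so.

Our witness sets are *self-learning* in the sense of [CK08, CK10]. Lemma 3.7 adapts the diagonalization behind (1), with the observation that its search need not be confined to paths of $G$. The remaining lower bounds need different constructions.

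## 2 Mathematical Preliminaries

Computability-theoretic notation follows [Rog67]. We fix an acceptable programming system $\varphi$ with step counter $\Phi$.

For a finite sequence $\sigma$, we write $|\sigma|$ for its length, $\sigma[n]$ for its prefix of length $n$, and $\sigma^-$ for $\sigma$ without its last entry. Juxtaposition is concatenation. Sequences are identified with numbers so that $\sigma\subset\tau$ implies $\sigma<\tau$. In particular, $|\sigma|\le\sigma$.

The program $\mathrm{patch}(\sigma,e)$ outputs $\sigma(x)$ on $x<|\sigma|$ and otherwise behaves like $e$. The program $\mathrm{zero}(\sigma)$ computes $\sigma0^\infty$, and we arrange that $\mathrm{zero}(\sigma0)=\mathrm{zero}(\sigma)$. Both operations are computable.

### 2.1 Graphs and Trees

Graphs are directed and have vertices in $\mathbb N$. The set of nonempty finite paths of $G$ is $\vec G$. We call $G$ computable, or ce, if $\vec G$ is. The set of countdown graphs is $\mathcal G$. We use the following graphs.

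- For $\delta\in\mathbb N$, the graph $\delta$ is the chain $0\to\cdots\to\delta-1$. The empty graph $0$ allows no delay.
- $\omega$ is $(\mathbb N,>)$.
- $L$ is the single vertex $0$ with a loop.
- $K$ has vertex set $\mathbb N$ and all edges, including loops.

The last two are not countdown graphs.

For a partial function $k$ on sequences, let $\hat k(\tau)=(k(\tau[1]),\ldots,k(\tau[|\tau|]))$. Write $G\le_pG'$ if, for some partial computable $k$, the map $\hat k$ is defined on $\vec G$ and sends it into $\vec{G'}$. If $k$ can be chosen total, we have the relation $G\le_{CD}G'$ of [CK08]. The induced equivalences are $\equiv_p$ and $\equiv_{CD}$.

A *tree* is a set of nonempty sequences closed under nonempty prefixes. Our definitions also make sense with a tree in place of $\vec G$. The *sum* $\bigsqcup_xT_x$ is the union of the trees $T_x$ after every entry of every sequence in $T_x$ has been tagged with $x$. Sums of graphs are formed by tagging vertices.

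**Lemma 2.1.**

(a) *Every tree is $\equiv_{CD}$ to a graph, which is computable if the tree is decidable.*

(b) *If $H$ is computable and $H\le_pG$, then $H\le_{CD}G$.*

(c) *Every ce graph is $\equiv_p$ to a computable graph.*

(d) *If $H\le_pG$ and $G$ has no computable infinite path, neither does $H$.*

*Proof.* For (a), take the members of the tree as vertices, with edges $\tau\to\tau x$. The reductions are $k(\tau)=\tau$ and $k(\tau_1,\ldots,\tau_m)=\tau_m(m-1)$, with value $0$ on unsuitable inputs. For (b), output $0$ outside $\vec H$. For (c), tag each entry $\tau(i)$ of a path with the step at which $\tau[i+1]$ is enumerated. This gives a decidable tree, and (a) applies. Part (d) is immediate. □

### 2.2 Learning with Delayed Postdiction

A *learner* is a pair $(h,f)$ of partial computable functions. Its conjecture on $\sigma$ is $h(\sigma)$, and its counter value for datum $n<|\sigma|$ is $f(\sigma,n)$. It is *defined on* $\sigma$ if these values exist for all prefixes of $\sigma$. Put
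$$\mathrm{row}(n,f,\sigma)=(f(\sigma[n+1],n),\ldots,f(\sigma,n)).$$
A program $e$ is *wrong* about datum $n$ of $\sigma$ unless $\varphi_e(n){\downarrow}=\sigma(n)$. It is *explicitly wrong* if $\varphi_e(n){\downarrow}\ne\sigma(n)$.

**Definition 2.2** ([CK08], indexed as in (16) and (17) there). *A learner is* $G$-complete on $\sigma$ *if it is defined on $\sigma$ and, for all $\xi\subseteq\sigma$ and $n<|\xi|$,*
$$h(\xi)\text{ is wrong about datum }n\text{ of }\xi\ \Longrightarrow\ \mathrm{row}(n,f,\xi)\in\vec G.$$
*With "explicitly wrong" in place of "wrong", it is* $G$-consistent on $\sigma$.

For a set $\mathcal S$ of total computable functions, $[\mathcal S]$ is the set of their initial segments. We write $\mathcal S\in\mathbf{Pcp}_G$ if some learner **Ex**-learns $\mathcal S$ and is $G$-complete on all members of $[\mathcal S]$. For $\mathcal R\mathbf{Pcp}_G$ the learner must also be total. For $\mathcal T\mathbf{Pcp}_G$ it must be $G$-complete on all sequences. The three $\mathbf{Pcs}_G$ classes are defined likewise. Since **Ex**-learners can be made total [JORS99], all six classes equal **Ex** for $G=L$.

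We use one result of [CK08, Theorem 4.3], which extends a theorem of Fulk [Ful88]:
$$\mathcal T\mathbf{Pcp}_G=\mathcal T\mathbf{Pcs}_G\quad\text{for every computable }G\in\mathcal G. \tag{2}$$

The *change points* of $h$ are $\varnothing$ and all $\sigma$ with $h(\sigma)\ne h(\sigma^-)$. Given a set $R\ni\varnothing$ of *restart points*, let $r_R(\sigma)$ be the longest prefix of $\sigma$ in $R$.

**Remark 2.3.** *Suppose $R$ contains the change points of $h$, and $\mathrm{patch}(r_R(\sigma),e)$ is wrong about datum $n$ of $\sigma$. Then $n\ge|r_R(\sigma)|$. Hence the patched program behaves like $e$ at $n$, none of $\sigma[n+1],\ldots,\sigma$ lies in $R$, and $h$ is constant on these sequences.*

## 3 Dependencies on Arbitrary Countdown Graphs

### 3.1 The Characterization

A consistent learner incurs an obligation only when its conjecture halts. It will therefore suffice to translate paths up to a bound, but the translation must begin before the bound is known.

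A *bound* is a partial computable function $\alpha(e,n)$. A bound $\beta$ *dominates* $\alpha$ if, whenever $\alpha(e,\cdot)$ is total, $\beta(e,\cdot)$ is total and $\beta(e,n)\ge\alpha(e,n)$ for almost all $n$.

**Definition 3.1.**

(a) *Write $G\le_dG'$ if for every bound $\alpha$ there are a dominating bound $\beta$ and uniformly computable total maps $k_{e,n}$ such that*
$$\tau\in\vec G\ \wedge\ \tau<\beta(e,n){\downarrow}\ \Longrightarrow\ \hat k_{e,n}(\tau)\in\vec{G'}.$$

(b) *Write $G\le_{pd}G'$ if for every bound $\alpha$ there are a dominating bound $\beta$ and finite maps $\varnothing=k^0_{e,n}\subseteq k^1_{e,n}\subseteq\cdots$, uniformly computable as finite lists, such that $\bigcup_tk^t_{e,n}$ is defined on $\vec G$ and*
$$\tau\in\vec G\ \wedge\ \beta(e,n){\downarrow}=t\ \wedge\ \hat k^t_{e,n}(\tau){\downarrow}\ \Longrightarrow\ \hat k^t_{e,n}(\tau)\in\vec{G'}.$$

(c) *Call $G'$* universal *if $L\le_dG'$.*

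Maps as in (a) give maps as in (b) by restricting $k_{e,n}$ to arguments below $t$. Also, $\le_{CD}$ implies $\le_d$, and $\le_p$ implies $\le_{pd}$.

One more construction describes the cost of making a complete learner total. Vertices are replaced by programs, each of which eventually names a vertex or gives a signal to stop.

**Definition 3.2.** *The* value *of a program $i$ is $\varphi_i(0)$. A nonempty sequence $\iota$ is* unstopped *if none of its entries yields the value $0$ within $\iota$ steps. The tree $J(G)$ consists of the unstopped $\iota$ for which there is $s\le|\iota|$ such that*

- *the first $s$ entries have values $c_0+1,\ldots,c_{s-1}+1$, where $(c_0,\ldots,c_{s-1})$ is empty or in $\vec G$; and*
- *if $s<|\iota|$, then $\iota(s)$ has value $0$.*

**Theorem 3.3.** *Let $G$ be any graph and let $G'\in\mathcal G$. The class in a row below is contained in the class in a column if and only if the condition in that entry holds. A relation symbol means that $G$ stands in that relation to $G'$. The letter* U *means that $G'$ is universal, and* J *means that $J(G)\le_{CD}G'$. In the first row only, $G$ is assumed to be $\equiv_p$ to a computable graph, as every ce graph is.*

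| | $\mathcal T\mathbf{Pcp}_{G'}$ | $\mathcal R\mathbf{Pcp}_{G'}$ | $\mathbf{Pcp}_{G'}$ | $\mathcal T\mathbf{Pcs}_{G'}$ | $\mathcal R\mathbf{Pcs}_{G'}$ | $\mathbf{Pcs}_{G'}$ |
|---|---|---|---|---|---|---|
| $\mathcal T\mathbf{Pcp}_G$ | $\le_p$ | $\le_p$ | $\le_p$ | $\le_{pd}$ | $\le_{pd}$ | $\le_{pd}$ |
| $\mathcal R\mathbf{Pcp}_G$ | never | $\le_{CD}$ | $\le_p$ | U | $\le_d$ | $\le_{pd}$ |
| $\mathbf{Pcp}_G$ | never | J | $\le_p$ | U | U | $\le_{pd}$ |
| $\mathcal R\mathbf{Pcs}_G$ | never | never | never | U | $\le_d$ | $\le_d$ |
| $\mathbf{Pcs}_G$ | never | never | never | U | U | $\le_d$ |

*For computable $G$, the first row also holds with $\le_{CD}$ and $\le_d$ in place of $\le_p$ and $\le_{pd}$. Furthermore, for each entry, one set in the row class witnesses non-inclusion for all $G'$ that fail the condition.*

The next two subsections prove the theorem.

### 3.2 Simulations

**Lemma 3.4.**

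(a) *If $G\le_pG'$, then $\mathbf{Pcp}_G\subseteq\mathbf{Pcp}_{G'}$ and $\mathcal T\mathbf{Pcp}_G\subseteq\mathcal T\mathbf{Pcp}_{G'}$. If $G\le_{CD}G'$, then also $\mathcal R\mathbf{Pcp}_G\subseteq\mathcal R\mathbf{Pcp}_{G'}$.*

(b) *If $G\le_{pd}G'$, then $\mathbf{Pcp}_G\subseteq\mathbf{Pcs}_{G'}$ and $\mathcal T\mathbf{Pcp}_G\subseteq\mathcal T\mathbf{Pcs}_{G'}$. If $G\le_dG'$, then $\mathbf{Pcs}_G\subseteq\mathbf{Pcs}_{G'}$, and likewise with either prefix $\mathcal R$ or $\mathcal T$ on both sides.*

(c) $\mathbf{Pcp}_G\subseteq\mathcal R\mathbf{Pcp}_{J(G)}$.

In each part we transform a learner $(h,f)$ into a learner $(h',f')$. The arguments apply equally to trees.

*Proof of (a).* Let $k$ be the reduction and $R$ the set of change points. Put $h'(\sigma)=\mathrm{patch}(r_R(\sigma),h(\sigma))$. This learns whatever $h$ learns.

To compute $f'(\sigma,n)$, run $k(\mathrm{row}(n,f,\sigma))$ in parallel with the test $\varphi_{h(\sigma)}(n){\downarrow}=\sigma(n)$. Output the value of $k$ if it arrives first, and $0$ if the test succeeds first. This halts wherever $(h,f)$ is $G$-complete. It halts everywhere if $h,f,k$ are total.

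Suppose $h'(\sigma)$ is wrong about datum $n$. By Remark 2.3, the test succeeds at none of $\sigma[n+1],\ldots,\sigma$. So the new row is the image of the old row under $\hat k$. If $(h,f)$ is $G$-complete on $\sigma$, this is a $G'$-path. □ (for (a))

*Proof of (b).* Take $\beta$ and $k^t_{e,n}$ for the bound $\alpha(e,n)=\Phi_e(n)$. In the case of $\le_d$, each union $\bigcup_tk^t_{e,n}$ is total.

Given $\sigma$ and $n<|\sigma|$, put $e=h(\sigma)$ and $\tau=\mathrm{row}(n,f,\sigma)$. Find the least $t$ with $\Phi_e(n)\le t$ or $k^t_{e,n}(\tau){\downarrow}$. If $\Phi_e(n)\le t$, call $n$ *checked at* $\sigma$ and put $f'(\sigma,n)=0$. Otherwise put $f'(\sigma,n)=k^t_{e,n}(\tau)$. Such a $t$ exists if the union is total. It also exists if $(h,f)$ is $G$-complete on $\sigma$, since then $\tau\in\vec G$ or $\varphi_e(n){\downarrow}$.

Compute from $e$ a program $e^*$ that outputs $\varphi_e(n)$ if $\beta(e,n){\downarrow}\ge\Phi_e(n)$, and diverges otherwise. Call $n$ an *exception* for $e$ if $\beta(e,n){\downarrow}<\Phi_e(n){\downarrow}$. Exceptions can be enumerated. Define $R$ by recursion on length, placing $\sigma$ in $R$ if one of the following holds for $e=h(\sigma)$.

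1. $\sigma$ is a change point.
2. Some $n$ checked at $\sigma$ has $\varphi_e(n)\ne\sigma(n)$.
3. Some exception $n\ge|r_R(\sigma^-)|$ for $e$ is enumerated within $|\sigma|$ steps.

Let $h'(\sigma)=\mathrm{patch}(r_R(\sigma),h(\sigma)^*)$.

Suppose $h$ converges on a target $g$ to the correct program $e$. Then $\beta(e,\cdot)$ is total and $e$ has finitely many exceptions. Rules 1 and 2 apply finitely often along $g$. Rule 3 forces another restart while some exception remains unpatched, and does not apply afterwards. So $h'$ converges to a program for $g$.

Now suppose $(h,f)$ is $G$-consistent on $\sigma$, and $h'(\sigma)$ is explicitly wrong about datum $n$. By Remark 2.3, $e=h(\sigma)$ is explicitly wrong there too, and $\beta(e,n){\downarrow}\ge\Phi_e(n)$. Hence the old row $\tau$ lies in $\vec G$. By Rule 2, $n$ is checked at none of $\sigma[n+1],\ldots,\sigma$. Each entry of the new row therefore came from some $k^t_{e,n}$ with $t<\Phi_e(n)$. So the new row is $\hat k^{\beta(e,n)}_{e,n}(\tau)\in\vec{G'}$. □ (for (b))

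*Proof of (c).* By s-m-n we can compute the following programs without running $h$ or $f$.

- The program $u(\eta)$ outputs $\eta(x)$ on $x<|\eta|$, and $\varphi_{h(\eta)}(x)$ on other $x$.
- The program $i(\eta,\xi,n)$ has value $0$ if $h(\xi){\downarrow}\ne h(\eta){\downarrow}$, and value $f(\xi,n)+1$ if $h(\xi){\downarrow}=h(\eta){\downarrow}$.

Put $h'(\sigma)=u(r_R(\sigma))$ and $f'(\sigma,n)=i(r_R(\sigma[n]),\sigma,n)$. Here a nonempty $\sigma$ lies in $R$ iff $\mathrm{row}(n,f',\sigma)$ fails to be unstopped for some $n$ with $|r_R(\sigma^-)|\le n<|\sigma|$. This recursion defines a total learner.

Let $g$ be a target and $\eta\subset g$ a restart point. A later restart occurs iff $h(\xi)\ne h(\eta)$ for some $\eta\subset\xi\subset g$. Indeed, only such a $\xi$ produces the value $0$. Conversely, it puts that value into the row of datum $|\eta|$, whose code grows without bound. Thus there is a last restart point $\eta$, and $h(\eta)$ is the final conjecture of $h$. So $h'$ learns $g$.

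Suppose $\sigma\subset g$ and $h'(\sigma)$ is wrong about datum $n$. Put $\eta=r_R(\sigma)$. Then $n\ge|\eta|$, the program $h(\eta)$ is wrong about this datum, and the new row is unstopped. All its entries have values. If the first $s\ge1$ values are positive, then $h(\sigma[n+s])=h(\eta)$, so $\mathrm{row}(n,f,\sigma[n+s])\in\vec G$. Hence the new row lies in $J(G)$. □ (for (c))

### 3.3 Diagonalizations

Our constructions treat $\alpha(e,0),\alpha(e,1),\ldots$ one after another. The first lemma shows that this is enough.

**Lemma 3.5.** *In Definition 3.1(a) and (b), it suffices that the algorithm producing the maps works for those $(e,n)$ with $\alpha(e,m){\downarrow}$ for all $m<n$.*

*Proof.* Given $\alpha$, let $b_e(0)=0$. Let $b_e(s+1)$ be the least number exceeding $b_e(s)$ and the values and runtimes of all $\alpha(e,m)$ with $m\le b_e(s)$. The relation $b_e(s){\downarrow}\le n$ is decidable. Apply the weakened definition to
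$$\alpha'(2e+i,m)=b_e(2m+i+2)\qquad(i\in\{0,1\}),$$
obtaining $\beta'$ and a family of maps.

Given $(e,n)$, compute the largest $s$ with $b_e(s){\downarrow}\le n$, and write $s=2m+i$. Then $\alpha'(2e+i,m'){\downarrow}$ for all $m'<m$, so the maps for $(2e+i,m)$ are available. Use them for $(e,n)$, and put $\beta(e,n)=\beta'(2e+i,m)$.

If $\alpha(e,\cdot)$ is total, so is $b_e$, and $s$ tends to infinity with $n$. Moreover $n<b_e(s+1)$, so $\alpha(e,n)<b_e(s+2)=\alpha'(2e+i,m)$. Thus $\beta$ dominates $\alpha$. □

Code triples $\langle p,c,t\rangle$ bijectively by the positive integers. For nonempty $\tau$, let $\rho_{p,t}(\tau)$ be the sequence with entries $\langle p,\tau(i),t\rangle$.

Let $H$ be a computable graph. An *$H$-construction* with program $p$ is a finite or infinite chain $\varnothing=\sigma_0\subset\sigma_1\subset\cdots$ with union $\varphi_p$, in which each step has the form
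$$\sigma_{n+1}=\sigma_n\rho_{p,t}(\tau),\qquad\tau\in\vec H,\qquad t\ge t_n:=\max\{\Phi_p(x):x<|\sigma_n|\}.$$
Here $\max\varnothing=0$. The union of an infinite $H$-construction is called *$H$-constructed*. A *probe* is any sequence $\sigma_n\rho_{p,t}(\tau)$, with arbitrary $t$ and nonempty $\tau$.

We obtain such programs $p$ from the recursion theorem. On input $x$, the program runs the stages until $|\sigma_n|>x$. Stage $n$ can compute $t_n$, since the computations involved use only earlier stages.

**Lemma 3.6.** *For any graph $G$ and computable graph $H$ there are sets*
$$\mathcal A_G\in\mathcal R\mathbf{Pcp}_G,\qquad\mathcal B_G\in\mathcal R\mathbf{Pcs}_G,\qquad\mathcal C\in\mathbf{Pcp}_0,\qquad\mathcal D_H\in\mathcal T\mathbf{Pcp}_H$$
*with the following properties. The first three contain all $K$-constructed functions. The last contains all $H$-constructed functions, and $[\mathcal D_H]$ contains every sequence. Each probe $\xi=\sigma_n\rho_{p,t}(\tau)$ satisfies:*

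(a) *$\xi\in[\mathcal A_G]$ if $\tau\in\vec G$;*

(b) *$\xi\in[\mathcal B_G]$ if $\tau\in\vec G$ or $\varphi_p=\sigma_n$;*

(c) *$\xi\in[\mathcal C]$ if $p$ is explicitly wrong about datum $|\sigma_n|$ of $\xi$.*

*Proof.* We define three learners. If $\xi$ is empty or ends in $0$, each conjectures $\mathrm{zero}(\xi)$ and sets all counters to $0$. If $\xi$ ends in $\langle p,c,t\rangle$, each sets all counters to $c$, and they conjecture as follows.

- $M$ conjectures $p$.
- $N$ computes $\varphi_p(0),\ldots,\varphi_p(|\xi|-1)$ in order. At the first disagreement with $\xi$ it stops and conjectures $\mathrm{zero}(\xi)$. If all values agree, it conjectures $p$.
- $M_H$ conjectures $p$ if every datum either has its row in $\vec H$ or is reproduced by $p$ within $t$ steps. Otherwise it conjectures $\mathrm{zero}(\xi)$.

Let $\mathcal A_G$ and $\mathcal B_G$ consist of the functions that $M$ learns $G$-completely and $G$-consistently, respectively. Let $\mathcal C$ and $\mathcal D_H$ consist of the functions that $N$ and $M_H$ learn. The learner $N$ is $0$-complete wherever it is defined, and $M_H$ is $H$-complete everywhere.

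On a constructed function, $M$ and $N$ conjecture the correct program $p$ from the first datum on. So does $M_H$ on an $H$-constructed function. Indeed, between $\sigma_n$ and $\sigma_{n+1}$, the data in $\sigma_n$ are reproduced within $t$ steps, and the rows of the later data are segments of an $H$-path.

If one of these learners satisfies its postdiction condition on $\xi$, it learns $\xi0^\infty$ under that condition. This proves the assertion about $[\mathcal D_H]$, and reduces (a)–(c) to checking the condition on $\xi$. The program $p$ is right about the data in $\sigma_n$. If $\tau\in\vec G$, the rows of the later data are $G$-paths. If $\varphi_p=\sigma_n$, then $p$ is never explicitly wrong. Under the hypothesis of (c), $N$ is defined on $\xi$. □

**Lemma 3.7.** *Suppose $(h,f)$ **Ex**-learns all $H$-constructed functions. Then there are a finite $H$-construction, with last term $\sigma=\varphi_p$, and a number $t$ such that*
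$$k(\tau)=f(\sigma\rho_{p,t}(\tau),|\sigma|)$$
*satisfies $\hat k(\tau)\in\vec{G'}$ whenever $\tau\in\vec H$ and $(h,f)$ is $G'$-complete on $\sigma\rho_{p,t}(\tau)$.*

*Proof.* At stage $n$, search by dovetailing for $\tau\in\vec H$ and $t\in\{t_n,t_n+1\}$ with $h(\sigma_n\rho_{p,t}(\tau)){\downarrow}\ne h(\sigma_n){\downarrow}$. Let $\sigma_{n+1}$ be the first probe found. If all stages ended, $h$ would fail to converge on an $H$-constructed function. So some stage $n$ does not end. Put $\sigma=\sigma_n$.

Choose $t\in\{t_n,t_n+1\}$ so that $\varphi_{h(\sigma)}(|\sigma|)$ is not a triple with last component $t$. For $\tau$ as in the statement, $h(\sigma\rho_{p,t}(\tau))=h(\sigma)$ is wrong about datum $|\sigma|$. The row of this datum is $\hat k(\tau)$. □

Against a consistent learner, an unending stage proves nothing, because the conjecture may simply diverge. The next construction therefore moves on after a bounded search. This forces the learner either to change its mind or to let its conjecture halt.

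**Lemma 3.8.** *Let $H$ be computable and nonempty, with $\vec G\subseteq\vec H$. Suppose $(h,f)$ **Ex**-learns all $H$-constructed functions. Consider the following conditions on all probes $\xi=\sigma_n\rho_{p,t}(\tau)$ of $H$-constructions.*

(i) *If $\tau\in\vec G$, the learner is defined on $\xi$.*

(ii) *If $\tau\in\vec G$ and $p$ is explicitly wrong about datum $|\sigma_n|$ of $\xi$, the learner is $G'$-consistent on $\xi$.*

(iii) *If $\varphi_p=\sigma_n$, the learner is defined on $\xi$.*

*Conditions* (i) *and* (ii) *imply $G\le_{pd}G'$. All three imply $G\le_dG'$.*

*Proof.* Fix a bound $\alpha$. Uniformly in $e$, the parametric recursion theorem gives a program $p$ for the following construction. It has a *partial version*, for $\le_{pd}$, and a *total version*, for $\le_d$.

At stage $n$, write $\xi(\tau)=\sigma_n\rho_{p,t_n}(\tau)$ and $F(\tau)=f(\xi(\tau),|\sigma_n|)$. Say that $\tau$ is *answered* once $h(\sigma_n)$, $h(\xi(\tau))$ and $F(\tau)$ have halted. The stage proceeds as follows.

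1. Compute $a=\alpha(e,n)$.
2. In the partial version, let $Q$ consist of the nonempty $\tau<a$ answered within $a$ steps. In the total version, let $Q$ consist of all nonempty $\tau<a$, and wait until they are answered.
3. If some $\tau\in Q\cap\vec H$ has $h(\xi(\tau))\ne h(\sigma_n)$, put $\sigma_{n+1}=\xi(\tau)$ for the least such $\tau$. Otherwise call the stage *quiet*, and append $\langle p,c_0,t_n+1\rangle$ to $\sigma_n$, where $c_0$ is a fixed vertex of $H$.

The wait in Step 2 ends: otherwise $\varphi_p=\sigma_n$, and (iii) shows that every $\tau$ is answered. So stage $n$ is reached iff $\alpha(e,m){\downarrow}$ for all $m<n$.

To compute $\beta(e,n)$, wait for stage $n$ to end. If it is not quiet, output $0$. Otherwise wait for the first of these two events:

- $\varphi_{h(\sigma_n)}(|\sigma_n|){\downarrow}=\sigma_{n+1}(|\sigma_n|)$, in which case output $a$;
- $h(\sigma_m){\downarrow}\ne h(\sigma_n){\downarrow}$ for some $m>n$, in which case output $0$.

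*Claim: $\beta$ dominates $\alpha$.*

If $\alpha(e,\cdot)$ is total, the construction is infinite. So $h(\sigma_m)$ converges to a program for $\varphi_p$. For each $n$, either the conjecture changes later or $h(\sigma_n)$ is correct. Thus one of the events occurs. For almost all $n$, the stage is quiet and only the first event occurs. □ (for Claim)

By Lemma 3.5, we need to define the maps only when stage $n$ is reached.

In the partial version, let $k^t_{e,n}$ be $F$ restricted to the $\tau<t$ answered within $t$ steps. By (i), the union is defined on $\vec G$.

In the total version, compute $k_{e,n}(\tau)$ by running $F(\tau)$ in parallel with the test $\alpha(e,n){\downarrow}\le\tau$. Output $F(\tau)$ if it arrives first, and $0$ if the test succeeds first. This always halts. If $\alpha(e,n){\uparrow}$, then (iii) applies, and if $\alpha(e,n)>\tau$, then $\tau$ is answered in Step 2. For $\tau<\alpha(e,n)$ the output is $F(\tau)$.

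Finally, suppose $\beta(e,n)=a>0$, and let $\tau\in\vec G$ satisfy the premise of the relevant implication in Definition 3.1. Then all nonempty prefixes of $\tau$ lie in $Q$, and the translated sequence is $\hat F(\tau)=\mathrm{row}(|\sigma_n|,f,\xi(\tau))$. The stage was quiet, so $h(\xi(\tau))=h(\sigma_n)$. Both this program and $p$ output $\langle p,c_0,t_n+1\rangle$ on $|\sigma_n|$. Both are therefore explicitly wrong about that datum of $\xi(\tau)$. By (ii), the row lies in $\vec{G'}$. □

**Lemma 3.9.** *There is $\mathcal E_G\in\mathbf{Pcp}_G$ such that $\mathcal E_G\in\mathcal R\mathbf{Pcp}_{G'}$ implies $J(G)\le_{CD}G'$.*

*Proof.* Let $N'$ behave like $M$ on the empty sequence and on sequences ending in $0$. If $\xi$ ends in $\langle q,c,t\rangle$, it computes $\varphi_q(\xi)$ and reads the result as a pair: a conjecture and a common value for all counters. Let $\mathcal E_G$ consist of the functions that $N'$ learns $G$-completely. As before, $\xi\in[\mathcal E_G]$ whenever $N'$ is $G$-complete on $\xi$.

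Let the total learner $(h,f)$ witness $\mathcal E_G\in\mathcal R\mathbf{Pcp}_{G'}$. We define $q$ by the recursion theorem. Put $\sigma_0=\varnothing$. At stage $n$, call $(\iota,j)$ *successful* if $\iota$ is unstopped, $j\in\{0,1\}$, and
$$h(\sigma_n\rho_{q,2n+j}(\iota))\ne h(\sigma_n).$$
This is decidable. Search for a successful pair, and let $\sigma_{n+1}$ be the corresponding extension. Let $p$ be a program for $\bigcup_n\sigma_n$, computed from $q$.

On input $\xi$, the program $q$ runs two procedures in parallel and returns the first output.

1. Search for $n$ with $\xi\subseteq\sigma_n$, and output $(p,0)$.
2. Read $n,j$ from the last entry of $\xi$, compute $\sigma_n$, and write $\xi=\sigma_n\rho_{q,2n+j}(\iota)$. Evaluate the entries of $\iota$ from left to right. If all values are positive and the last is $c+1$, output $(p,c)$. If an entry $i$ of value $0$ is reached, output $(\mathrm{zero}(\xi),0)$, provided no pair $(\iota',j')$ with $\iota'<\Phi_i(0)$ is successful at stage $n$. In all other cases, diverge.

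Suppose $\sigma_n\subset\xi\subseteq\sigma_{n+1}$. The sequence $\iota'$ chosen at stage $n$ is unstopped, so each of its entries $i$ of value $0$ has $\iota'<\Phi_i(0)$. Hence the proviso in Procedure 2 fails, and $N'$ conjectures $p$ on $\xi$. If all stages ended, $\varphi_p$ would thus be a member of $\mathcal E_G$ on which $h$ does not converge. So some stage $n$ has no successful pair, and $\varphi_p=\sigma_n$.

Choose $j$ so that $\varphi_{h(\sigma_n)}(|\sigma_n|)$ is not a triple with last component $2n+j$. Let $\iota\in J(G)$ and $\xi=\sigma_n\rho_{q,2n+j}(\iota)$. On the prefixes of $\xi$ beyond $\sigma_n$, exactly Procedure 2 halts. Before the first value $0$, it conjectures $p$ and its counters follow a $G$-path. From that value on, its conjectures reproduce all data. Therefore $\xi\in[\mathcal E_G]$.

Since $(\iota,j)$ is not successful, $h(\xi)=h(\sigma_n)$ is wrong about datum $|\sigma_n|$. So $k(\iota)=f(\sigma_n\rho_{q,2n+j}(\iota),|\sigma_n|)$ is the required total reduction. □

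*Proof of Theorem 3.3.* Sufficiency follows from Lemma 3.4 and the evident inclusions between criteria. In particular, if $G'$ is universal, then $\mathbf{Ex}=\mathcal T\mathbf{Pcs}_L\subseteq\mathcal T\mathbf{Pcs}_{G'}$.

For necessity in the last four rows, we use Lemma 3.6 and take $H=K$. Lemma 3.7 gives the following.

- If $\mathcal A_G\in\mathbf{Pcp}_{G'}$, then $G\le_pG'$. If the learner is total, then $G\le_{CD}G'$.
- If $\mathcal A_G\in\mathcal T\mathbf{Pcp}_{G'}$ or $\mathcal B_G\in\mathbf{Pcp}_{G'}$, the learner is $G'$-complete on all probes at the last stage. Then $\hat k(0^m)\in\vec{G'}$ for all $m>0$, contrary to $G'\in\mathcal G$.

Lemma 3.9 gives the entry J. Lemma 3.8 gives the remaining entries of these rows.

- If $\mathcal A_G\in\mathbf{Pcs}_{G'}$, then (i) and (ii) hold, so $G\le_{pd}G'$. A total learner also satisfies (iii), giving $G\le_dG'$.
- If $\mathcal B_G\in\mathbf{Pcs}_{G'}$, all three conditions hold, so $G\le_dG'$.
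- If $\mathcal A_G\in\mathcal T\mathbf{Pcs}_{G'}$ or $\mathcal C\in\mathcal R\mathbf{Pcs}_{G'}$, all three hold with $L$ in place of $G$. So $G'$ is universal.

For the first row, take a computable $H\equiv_pG$. The empty case is trivial. By Lemma 3.4(a), $\mathcal D_H\in\mathcal T\mathbf{Pcp}_G$. Since $[\mathcal D_H]$ contains every sequence, any learner for $\mathcal D_H$ is total and satisfies its postdiction condition everywhere.

If $\mathcal D_H\in\mathbf{Pcp}_{G'}$, Lemma 3.7 gives $H\le_{CD}G'$, so $G\le_pG'$. If $\mathcal D_H\in\mathbf{Pcs}_{G'}$, Lemma 3.8 gives $H\le_dG'$. Then $\mathbf{Pcp}_G=\mathbf{Pcp}_H\subseteq\mathbf{Pcs}_{G'}$, and the third row gives $G\le_{pd}G'$. For computable $G$ we may take $H=G$.

None of the witness sets depends on $G'$. □ (for Theorem)

### 3.4 Consequences

**Corollary 3.10.** *Let $G\in\mathcal G$. If $G$ is universal, then*
$$\mathcal T\mathbf{Pcs}_G=\mathcal R\mathbf{Pcs}_G=\mathbf{Pcs}_G=\mathbf{Ex}.$$
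*Otherwise all three inclusions in $\mathcal T\mathbf{Pcs}_G\subseteq\mathcal R\mathbf{Pcs}_G\subseteq\mathbf{Pcs}_G\subseteq\mathbf{Ex}$ are proper.*

*Proof.* Use the entries U, and the last row with $\mathbf{Pcs}_L=\mathbf{Ex}$. □

The next corollary shows how the table specializes to the results of [CK08].

**Corollary 3.11.** *For computable $G,G'\in\mathcal G$, the four reducibilities coincide, and the conditions* U *and* J *fail.*

*Proof.* By (2), the first and fourth columns of the table describe the same class. The first row then shows that $\le_{pd}$ implies $\le_{CD}$, and the second shows that U fails. By the third row, J implies U. □

**Example 3.12.** *Let $W$ be the ce graph whose vertices are the pairs $(x,s)$ with $s<\varphi_x(0){\downarrow}$, with edges $(x,s)\to(x,s+1)$ between vertices.*

(a) *Both $W$ and Kleene's $(\mathcal O,>_{\mathcal O})$ are universal countdown graphs.*

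(b) *$W\equiv_p\omega$, but $W\not\le_d\omega$.*

(c) *A computable well-order $H$ of type $\omega+1$, with edges pointing downwards, satisfies $H\le_dW$ and $H\not\le_pW$.*

*Hence the four reducibilities are distinct on ce countdown graphs, and $\le_p$ and $\le_d$ are incomparable.*

*Proof.* (a) Neither graph has an infinite path. Given $\alpha$, take $\beta=\alpha$ and $k_{e,n}(\tau)=(x,|\tau|-1)$, where $x$ is computed from $e,n$ so that $\varphi_x(0)=\alpha(e,n)$. This shows that $W$ is universal.

It now suffices to show $W\le_{CD}\mathcal O$. By the recursion theorem, there is a computable $y$ such that, with $a(x,s)=3\cdot5^{y(x,s)}$, the computation $\varphi_{y(x,s)}(m)$ runs as follows. It computes $v=\varphi_x(0)$. It then outputs the $m$-th successor notation of $a(x,s+1)$ if $s+1<v$, and the notation for $m$ otherwise. Downward induction on $s<v$ gives $a(x,s)\in\mathcal O$, and $a(x,s)>_{\mathcal O}a(x,s+1)$ when $s+1<v$. So $a$ maps paths to paths.

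(b) The partial map $(x,s)\mapsto\varphi_x(0)-s$ reduces $W$ to $\omega$. Conversely, an $\omega$-path starting at $v$ can be sent along a chain of $W$ with $v+1$ vertices. If $W\le_d\omega$, then $\mathbf{Ex}=\mathbf{Pcs}_W\subseteq\mathbf{Pcs}_\omega$, contrary to the two corollaries.

(c) We have $\mathbf{Pcs}_H\subseteq\mathbf{Ex}=\mathbf{Pcs}_W$, so $H\le_dW$. The top vertex of $H$ starts arbitrarily long paths, and no vertex of $W$ does. □

In particular, (1) fails for $G=W$ and $G'=\omega$. Also, $\mathbf{Pcs}_W=\mathbf{Ex}$ refutes the assertion $\bigcup_{G\in\mathcal G}\mathbf{Pcs}_G\ne\mathbf{Ex}$ of [CK08, Theorem 4.7]. The proof there treats a member of an auxiliary set $\mathcal S_e$ as a target, although it need not belong to the set being learned. By Theorem 3.3, the assertion holds when the union is restricted to the non-universal graphs.

## 4 The Exact Range of the Characterization

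It remains to examine the assumption on $G$ in the first row of Theorem 3.3. We begin with graphs in which long paths cannot be found effectively.

**Lemma 4.1.** *If $\omega\not\le_pG$, then*
$$\mathcal T\mathbf{Pcp}_G=\mathcal T\mathbf{Pcs}_G=\bigcup\{\mathcal T\mathbf{Pcp}_\delta:\delta\in\mathbb N,\ \delta\le_{CD}G\}.$$

*Proof.* Let $(h,f)$ be $G$-consistent everywhere. The rows of the data about which $h$ is explicitly wrong form a ce subset of $\vec G$. Their lengths are bounded. Otherwise we could translate each $\omega$-path starting at $v$ along the first enumerated row of length greater than $v$.

Let $\delta$ be the maximal length, or $0$ if there are no such rows. Then $\delta\le_{CD}G$. With the counters $f'(\sigma,n)=|\sigma|-n-1$, the learner is $\delta$-consistent everywhere. Now apply (2) and Lemma 3.4(a). □

**Theorem 4.2.** *Let $G\in\mathcal G$, and let $\le$ be either $\le_p$ or $\le_{CD}$. The following are equivalent.*

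(a) *For all $G'\in\mathcal G$: $\ \mathcal T\mathbf{Pcp}_G\subseteq\mathcal T\mathbf{Pcp}_{G'}\iff G\le G'$.*

(b) *There is a computable graph $H$ with $G\le H$ and $H\le G$.*

*Proof.* Theorem 3.3 and Lemma 3.4(a) show that (b) implies (a).

For the converse it suffices to treat $\le_p$. Indeed, (a) for $\le_{CD}$ implies (a) for $\le_p$, by Lemma 3.4(a). If this yields a computable $H\equiv_pG$, then (a) gives $G\le_{CD}H$, and Lemma 2.1(b) gives $H\le_{CD}G$.

So assume (a) for $\le_p$. By Lemma 2.1 we may work with trees.

*Claim 1: Let $T_0,T_1,\ldots$ be trees without computable infinite paths, with $\mathcal T\mathbf{Pcp}_G\subseteq\bigcup_i\mathcal T\mathbf{Pcp}_{T_i}$. Then $G\le_pT_0\sqcup\cdots\sqcup T_m$ for some $m$.*

Choose a set $\{x_0<x_1<\cdots\}$ with no infinite subset that is ce relative to $G$. Let $G'$ be the sum of the $T_i$, with $T_i$ tagged by $x_i$. It has no computable infinite path, and each $T_i$ reduces to it. So (a) gives $G\le_pG'$. The tags occurring in the image of $\vec G$ form a set that is ce relative to $G$. Hence there are only finitely many. □ (for Claim 1)

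Suppose first that $\omega\not\le_pG$. By Lemma 4.1, Claim 1 applies to the finite chains. So the paths of $G$ have a maximal length $\delta$, where $\delta=0$ if $G$ is empty, and $G\equiv_{CD}\delta$.

From now on suppose $\omega\le_pG$. Call a learner *admissible* if it is $G$-complete everywhere. Let $(h,f)$ be admissible, and let $R$ be a decidable set containing its change points. The *error tree* $E(h,R)$ consists of all sequences
$$(\sigma[n+1],\ldots,\sigma)\qquad(n<|\sigma|) \tag{3}$$
such that no entry lies in $R$ and $h(\sigma)$ is wrong about datum $n$ of $\sigma$. This tree is co-ce. Sending (3) to $\mathrm{row}(n,f,\sigma)$ shows $E(h,R)\le_{CD}G$.

Consider the learner with conjectures $\mathrm{patch}(r_R(\sigma),h(\sigma))$ and counters $f'(\sigma,n)=\sigma$. By Remark 2.3, it is $E(h,R)$-complete everywhere. Call $R$ *harmless* for $h$ if each function learned by $h$ has only finitely many initial segments in $R$. In that case the new learner learns whatever $h$ learns. Claim 1 therefore gives:

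(∗) If a harmless $R_h$ is chosen for each admissible learner, then $G$ is $\le_p$ a finite sum of the trees $E(h,R_h)$.

The set of change points is harmless. So $G$ is $\equiv_p$ to a co-ce tree. Both (a) and (b) are invariant under $\equiv_p$, and we now take $G$ to be this tree.

*Claim 2: There are finitely many admissible learners, decidable sets $R_h$ containing their change points, a number $j$, and an infinite decidable set $X$ such that:*

- *$G$ is $\le_p$ the sum of the trees $E(h,R_h)$; and*
- *$\sigma\in R_h$ whenever $|\sigma|\in X$ and the last change point of $h$ in $\sigma$ has code at least $j$.*

Let $X^z_j$ be the set of steps at which a fixed uniform enumeration of $\{y:\varphi_z(j,y){\downarrow}\}$ lists a new element, at most one per step. These sets are uniformly decidable. Write $c_h(\sigma)$ for the longest prefix of $\sigma$ that is a change point. Let $R^z_h$ consist of the change points and all $\sigma$ such that $|\sigma|\in X^z_j$ for some $j\le c_h(\sigma)$.

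Let $P(j,z)$ say that $j$ codes programs for finitely many admissible learners, together with a program for a partial reduction of $G$ to the sum of their trees $E(h,R^z_h)$. This predicate is $\Pi^0_2$, for the following reasons. Totality is $\Pi^0_2$. Given totality, admissibility says that each datum is reproduced ($\Sigma^0_1$) or has its row in $G$ ($\Pi^0_1$). The reduction condition says that each sequence is outside $G$ ($\Sigma^0_1$), or has a defined image ($\Sigma^0_1$) lying in the sum ($\Pi^0_1$).

Every $\Pi^0_2$ predicate expresses the infinitude of a uniformly ce set. So the recursion theorem gives $z$ such that, for all $j$,
$$X^z_j\text{ is infinite}\iff P(j,z).$$
If all $X^z_j$ were finite, every $R^z_h$ would be harmless, since $c_h$ stabilizes on each function that $h$ learns. Then (∗) would give $P(j,z)$ for some $j$, a contradiction. Thus some $X^z_j$ is infinite and $P(j,z)$ holds. Take $X=X^z_j$ and $R_h=R^z_h$. □ (for Claim 2)

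Fix one learner $(h,f)$ from Claim 2. Split $E(h,R_h)$ according to $\eta=c_h(\sigma)$, which can be computed from the first entry of (3).

The part with $\eta\ge j$ reduces to $\omega$. Indeed, if $x$ is the least member of $X$ above $n$, then $|\sigma|<x$, and $x-|\sigma|$ is a decreasing counter.

For each of the finitely many change points $\eta<j$, let $m\ge|\eta|$ be least with $\varphi_{h(\eta)}(m){\uparrow}$. Put $m=\infty$ if there is no such number. Let $C_\eta$ consist of all sequences (3) with $c_h(\sigma)=\eta$ and $n\ge|\eta|$ such that
$$n\ge m\quad\text{or}\quad\varphi_{h(\eta)}(n){\downarrow}\ne\sigma(n).$$
With $m$ as a fixed parameter, this tree is decidable. It contains the part of $E(h,R_h)$ belonging to $\eta$.

Moreover, $C_\eta\le_{CD}G$. For a member (3), put $n'=\min(n,m)$. Then $h(\sigma)=h(\eta)$ is wrong about datum $n'$. So $\mathrm{row}(n',f,\sigma)$ lies in $G$ and has length at least $|\sigma|-n$. Sending (3) to the first $|\sigma|-n$ entries of this row preserves lengths and prefixes, and is thus a reduction.

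Let $C$ be the sum of these finitely many trees $C_\eta$, over all the learners from Claim 2. We have shown
$$G\le_pC\sqcup\omega\le_pG.$$
The middle tree is decidable, so Lemma 2.1(a) gives (b). □ (for Theorem)

Finally, one might hope that yet another reducibility characterizes the $\mathcal T$-criteria for all graphs. For fixed $G$, every condition in Theorem 3.3 has the form
$$\exists i:\ P_i\subseteq\vec{G'} \tag{4}$$
for a countable family of sets $P_i$. To see this, list the learners that **Ex**-learn the witness set and are total if required. Let $P_i$ consist of the rows that the $i$-th learner needs to be paths. Likewise, any reducibility given by countably many maps on paths, computable or not, has the form (4).

**Proposition 4.3.** *There is $G\in\mathcal G$ with $\mathcal T\mathbf{Pcp}_G=\mathcal T\mathbf{Pcs}_G$ such that, for each of the six criteria, inclusion of this class in the class for $G'\in\mathcal G$ is not equivalent to any condition of the form* (4).

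*Proof.* For $Y\subseteq\mathbb N$, let $G_Y=\bigsqcup_{\delta\in Y}\delta$. Take $G=G_Y$ with $Y$ immune. A reduction of $\omega$ to $G$ would enumerate an infinite subset of $Y$. So Lemma 4.1 shows that both classes equal $\bigcup_\delta\mathcal T\mathbf{Pcp}_\delta$.

For $\delta>0$, each of $\delta\le_{CD}G'$ and $\delta\le_dG'$ says that $G'$ has a path of length $\delta$. For the latter, use a sufficiently large constant bound. By Theorem 3.3, each inclusion in question therefore holds iff $G'$ has arbitrarily long paths.

Suppose this were equivalent to (4). Each $P_i$ consisting of paths of $G_{\mathbb N}$ must use infinitely many tags, since the inclusion fails for $G_Z$ with $Z$ finite. Choose an infinite $Z$ that omits one tag of each such $P_i$. Then $G_Z$ has arbitrarily long paths but fails (4), a contradiction. □
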